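\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title{The minimax excess risk of multitask learning with trace norm regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax excess risk of multitask learning with a trace norm constraint and a bounded Lipschitz loss. The result is dimension-free and covers all values of the number $T$ of tasks, the number $n$ of examples per task, the normalized radius $b$ of the constraint and the norm of the input covariance. With no assumption on the covariance and $b\geq1$ the rate is $\min\{1,\sqrt{b/n}+b/\sqrt{nT}\}$, whereas the bound of Maurer and Pontil is of order $b/\sqrt n+b\sqrt{\ln(nT)/(nT)}$. Empirical risk minimization is optimal except in a regime of many tasks and small samples. There it can lose an unbounded factor, which is recovered by reweighting the examples.
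\end{abstract}

\section{Introduction}

Learning many tasks together is worthwhile if it reduces the number of examples needed for each of them. For trace norm regularization this reduction was quantified by Maurer and Pontil \cite{MP}, with a bound that does not depend on the dimension of the inputs. We show that both complexity terms of their bound can be improved, the leading one by a polynomial factor, and that no algorithm can improve on the resulting rate.

The setting is that of \cite{MP}. Task $t\in\{1,\dots,T\}$ is a distribution $\mu_t$ of pairs $(X,Y)\in H\times\R$, where $H$ is a separable Hilbert space and $\|X\|\leq1$. We observe $N=nT$ independent examples $Z_i^t=(X_i^t,Y_i^t)\sim\mu_t$, $1\leq i\leq n$. The loss $\ell:\R^2\to[0,1]$ is $L$-Lipschitz in its first argument. Weight vectors $w_1,\dots,w_T\in H$ are identified with the map $W:H\to\R^T$, $(Wx)_t=\langle w_t,x\rangle$, whose risk and empirical risk are
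\[
R(W)=\frac1T\sum_t\E_{\mu_t}\ell(\langle w_t,X\rangle,Y),\qquad
\hat R(W)=\frac1N\sum_{t,i}\ell(\langle w_t,X_i^t\rangle,Y_i^t).
\]
We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|_\infty$ for the operator norm and $Q_x$ for the operator $v\mapsto\langle v,x\rangle x$. The hypothesis class is
\[
\W=\{W:\|W\|_1\leq B\sqrt T\}.
\]
Let $W^*$ and $\hat W$ minimize $R$ and $\hat R$ over $\W$, and let $\Ex(W)=R(W)-R(W^*)$ be the excess risk. Put
\[
b=LB,\qquad C_t=\E_{\mu_t}Q_X,\qquad C=\frac1T\sum_tC_t,\qquad \hat C=\frac1N\sum_{t,i}Q_{X_i^t}.
\]
The main theorem of \cite{MP} states that with probability at least $1-\delta$
\begin{equation}\label{old}
\Ex(\hat W)\leq2b\left(\sqrt{\frac{\|C\|_\infty}{n}}+5\sqrt{\frac{\ln(nT)+1}{nT}}\right)+\sqrt{\frac{2\ln(2/\delta)}{nT}},
\end{equation}
and that a similar bound holds with $\hat C$ in place of $C$.

Our results are expressed by the function
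\begin{equation}\label{rate}
\eps(\lambda)=\sqrt{\frac{\min\{b^2\lambda,\,b\}}{n}}+b\sqrt{\frac{1+\Lambda\min\{1,\lambda T\}}{nT}},
\qquad \Lambda=\ln\Big(e+\frac{T}{\max\{1,b^2\}}\Big).
\end{equation}
We denote by $\eps_0(\lambda)$ the same expression with $\Lambda$ replaced by $0$.

Besides $\hat W$ we use a reweighted estimator. Let $\rho=\max\{1,b\sqrt T\}$ and $k=8\lceil2\Lambda\rceil$. For weights $\eta=(\eta_i^t)\in[0,1]^N$ define the convex functions
\[
\ex(\eta)=\sum_t\Big(\sum_i(1-\eta_i^t)-k\Big)_+,\qquad
\pen(\eta)=\rho\sqrt k\,\Big\|\sum_{t,i}(\eta_i^t)^2Q_{X_i^t}\Big\|_\infty^{1/2}+\ex(\eta).
\]
Thus each task may give up $k$ examples free of charge in order to reduce the empirical covariance. Let $\hat\eta$ minimize $\pen$, and let $W'$ minimize $\sum_{t,i}\hat\eta_i^t\,\ell(\langle w_t,X_i^t\rangle,Y_i^t)$ over $\W$. Set
\[
\tilde W=\begin{cases}W'&\text{if }\hat R(W')\leq\hat R(\hat W)+c_0\,b\sqrt{\Lambda/N},\\ \hat W&\text{otherwise,}\end{cases}
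\]
where $c_0$ is a universal constant fixed in Section \ref{upper}. This estimator uses neither $C$ nor $\delta$. Throughout, $c$ denotes a positive universal constant whose value may change between occurrences.

\begin{theorem}\label{main}
Let $0<\delta<1$ and $\Delta=\sqrt{\ln(2/\delta)/(nT)}$. Each of the bounds (i)--(iii) holds with probability at least $1-\delta$.

(i) $\Ex(\hat W)\leq c\,\eps\big(\|C\|_\infty+\Lambda/(nT)\big)+c\Delta$.

(ii) $\Ex(\hat W)\leq c\,\eps(\|\hat C\|_\infty)+c\Delta$.

(iii) $\Ex(\tilde W)\leq c\,\eps(\|C\|_\infty)+c\Delta$.

\noindent The bounds (i) and (iii) also hold in expectation, without the term $c\Delta$.

(iv) For every $\lambda\in(0,1]$ there is an estimator with values in $\W$ whose expected excess risk is at most $c\,\eps_0(\lambda)$ whenever $\max_t\|C_t\|_\infty\leq\lambda$.
\end{theorem}

Every $W\in\W$ also satisfies the elementary bound
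\begin{equation}\label{trivial}
\Ex(W)\leq\min\{1,2b\|C\|_\infty^{1/2}\},
\end{equation}
see Lemma \ref{CS}. The next theorem shows that nothing more can be gained. In it an algorithm may be randomized and may return arbitrary measurable predictors, linear or not.

\begin{theorem}\label{lower}
Let $H$ be infinite dimensional and $\ell(u,y)=\min\{1,L|u-y|\}$.

(i) For all $n,T\geq1$, $L,B>0$, $\lambda\in(0,1]$ and every algorithm there are tasks with $\|C\|_\infty\leq\lambda$ on which the expected excess risk is at least
\[
c\min\{1,\ b\sqrt\lambda,\ \eps(\lambda)\}.
\]

(ii) With $\eps_0$ in place of $\eps$, these tasks can be chosen to have a common input distribution.

(iii) For $L=B=1$ there is a sequence of problems with $T\to\infty$ in which, with probability at least $1/2$, every empirical risk minimizer satisfies $\Ex(\hat W)\geq(\ln T)^{1/4-o(1)}\eps(\|C\|_\infty)$.
\end{theorem}

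\noindent Remarks:
\begin{enumerate}
\item Under the constraint $\|C\|_\infty\leq\lambda$, and for the worst admissible loss, the minimax expected excess risk is therefore of order $\min\{1,b\sqrt\lambda,\eps(\lambda)\}$. No relation between $n$, $T$, $b$ and $\lambda$ is assumed.

\item Since $\eps(\lambda+\Lambda/N)\leq b\sqrt{\lambda/n}+3b\sqrt{\Lambda/N}$ and $\Lambda\leq\ln(e+T)$, Theorem \ref{main} (i) implies (\ref{old}) up to a constant factor.

\item\label{free} For $b\geq1$ we have $b^2\Lambda/T\leq b^2/T+1$, so that for every $\lambda$
\[
\eps(\lambda)\leq2\left(\sqrt{\frac bn}+\frac b{\sqrt{nT}}\right).
\]
Empirical risk minimization thus reaches expected excess risk $\alpha$ with $c(b+b^2/T)/\alpha^2$ examples per task, whatever the distributions. If $\|C\|_\infty$ is of order one, (\ref{old}) requires order $b^2/\alpha^2$ examples even as $T\to\infty$. For $n=b^2$ and $T\geq b$ it is then bounded away from zero, while the new bound is of order $b^{-1/2}$.

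\item The factor $\ln(nT)$ of (\ref{old}) is replaced by $\Lambda\min\{1,\lambda T\}$. This has no effect on the order of $\eps(\lambda)$ if $b^2\geq T$, if $b^2\lambda\geq1$, or if $\lambda T\Lambda\leq1$. Where it does matter, it is caused by differences between the input distributions: for a common input distribution the minimax rate is $\min\{1,b\sqrt\lambda,\eps_0(\lambda)\}$, which contains no logarithm.

\item The function $\eps$ is subadditive, and
\begin{equation}\label{gap}
\eps(\Lambda/N)\leq2b\sqrt{\frac{1+\Lambda\min\{1,\Lambda/n\}}{N}}.
\end{equation}
So $\hat W$ itself is minimax optimal if $\lambda T\geq1$ or $n\geq\Lambda^2$. By Theorem \ref{lower} (iii) it is not optimal in general.

\item We have not tracked the constants, and (\ref{old}) may be numerically smaller for problems of moderate size. The optimality statements concern the expected excess risk, not the dependence on $\delta$. We treat only equal sample sizes.
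\end{enumerate}

The proof uses the boundedness of the loss to pass from the Rademacher average of $\W$ to Gaussian averages of small subsets (Lemma \ref{contraction}). On these subsets the Gaussian variables can be altered slightly at little cost. Theorem \ref{gauss} shows that an alteration of constant size per task removes the logarithm from the norm of the relevant random operator.

\section{Earlier work}

Bounds for multitask learning go back to Baxter \cite{Baxter}. Dimension-free bounds for spectral regularizers appear in \cite{Maurer}, and bounds based on strong convexity in \cite{KST}. For the trace norm these led to (\ref{old}). Later work obtains faster rates from further assumptions. Yousefi et al.\ \cite{Yousefi} use local Rademacher averages under a Bernstein condition, and Boursier et al.\ \cite{Boursier} study a low rank linear model with few examples per task. Cai et al.\ \cite{Cai} give minimax rates for estimating a shared subspace in parametric models. We assume no model for the labels and no curvature of the risk.

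The results closest to our term $\sqrt{b/n}$ concern matrix completion. Shamir and Shalev-Shwartz \cite{SS} discovered that for a bounded loss the distribution-free error grows only with the square root of the trace norm. In their setting the inputs are basis vectors. Ledent et al.\ \cite{Ledent} extended this to side information of dimension $d$, with sample complexity of order $d^{3/2}\sqrt r\ln d$ for rank parameter $r$. If the task index is viewed as side information and sampled at random, this corresponds to $\sqrt{b/n}$, up to logarithms, when $\dim H\leq T$. It deteriorates as $\dim H$ grows. The square root phenomenon is due to these authors. Theorem \ref{main} establishes it in every dimension, without logarithmic loss and with the optimal dependence on $T$ and $\|C\|_\infty$.

The proof of (\ref{old}) removes the loss by contraction and then estimates the expected norm of the operator with rows $\sum_i\sigma_i^tX_i^t$, for random signs $\sigma_i^t$. Much sharper estimates of such norms are now available \cite{BBvH,BvH,Tropp}, and they improve (\ref{old}) under additional conditions on the distributions. No estimate of this norm can give Theorem \ref{main}, because the resulting bound is linear in $b$. It is of order $b/\sqrt n$ when all inputs equal one unit vector. It is of order $b\sqrt{\ln T/(nT)}$ when the tasks have constant orthonormal inputs and $n\geq\ln T$.

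Our operator inequalities use the barrier method of Batson, Spielman and Srivastava \cite{BSS}, which was applied to random vectors in \cite{SV}. Operator valued barriers and determinants as potentials occur in online row sampling \cite{CMP}, and inverse powers as potentials in \cite{ALO,LS}. The norm bound in Theorem \ref{gauss} is of the order which Marcus, Spielman and Srivastava \cite{MSS} obtain with positive probability. What we need in addition is the distance from a typical outcome to a good one.

Several other ideas are borrowed. Reweighting a sample to reduce its covariance is standard in robust statistics \cite{SCV}, and is related to the regularization of random graphs \cite{LLV}. Splitting the spectrum in a localized average is familiar from \cite{BBM,Yousefi}. The clipping used for Theorem \ref{main} (iv) follows the treatment of light pairs in \cite{FKS}. The lower bounds use the usual reduction to testing \cite{Tsybakov}, with sparse alternatives as in \cite{DJ}.

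\section{Notation and Tools}

We write $\preceq$ for the semidefinite order and $I$ for the identity. The letter $\sigma$ denotes independent uniform signs and $\gamma$ a standard Gaussian vector. Measurability of suprema and minimizers is assumed. A pair $(t,i)$ is often abbreviated by a single index $j$, and then $t$ is the task of $j$.

We use symmetrization, the Efron--Stein inequality and the following standard facts, for which see \cite{LT,BLM}. Let $K\subset\R^N$ be bounded.
\begin{itemize}
\item For $1$-Lipschitz functions $\varphi_j$,
\[
\E\sup_{z\in K}\sum_j\sigma_j\varphi_j(z_j)\leq\E\sup_{z\in K}\langle\sigma,z\rangle\leq\sqrt{\pi/2}\ \E\sup_{z\in K}\langle\gamma,z\rangle .
\]
\item (Sudakov) If $K$ contains $m$ points at mutual distance at least $a$, then $a\sqrt{\ln m}\leq c\,\E\sup_{z\in K}\langle\gamma,z\rangle$.
\item (Bounded differences) If a function $F$ of $N$ independent variables changes by at most $a$ when one variable is changed, then $\E e^{u(F-\E F)}\leq e^{u^2a^2N/8}$ for all real $u$.
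\end{itemize}
We also use the Lieb--Thirring inequality $\tr(A^{1/2}MA^{1/2})^m\leq\tr(A^mM^m)$, valid for matrices $A,M\succeq0$ and integers $m\geq1$ \cite[Section IX.2]{Bhatia}.

\begin{lemma}\label{CS}
Let $x_i^t\in H$ and $a_i^t\geq0$ be random, with $\sum_i(a_i^t)^2\leq m$ for every $t$. Then for every fixed $W$
\[
\E\sum_{t,i}a_i^t|\langle w_t,x_i^t\rangle|\leq\|W\|_1\sqrt m\,\Big\|\E\sum_{t,i}Q_{x_i^t}\Big\|_\infty^{1/2}.
\]
\end{lemma}

\begin{proof}
The left side is a seminorm in $W$. By the singular value decomposition it suffices to consider $w_t=u_tv$ with unit vectors $u\in\R^T$ and $v\in H$. In this case apply the Cauchy--Schwarz inequality to the factors $a_i^t|u_t|$ and $|\langle v,x_i^t\rangle|$.
\end{proof}

With $a_i^t=1$ and $m=n$ we get $|R(W)-R(0)|\leq b\|C\|_\infty^{1/2}$ on $\W$, which proves (\ref{trivial}). The next lemma is a contraction inequality that profits from boundedness.

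\begin{lemma}\label{contraction}
Let $K\subset\R^N$ be bounded, convex and symmetric, and put $G(a)=\E\sup\{\langle\gamma,z\rangle:z\in K,\|z\|\leq a\}$. Let $\varphi_j$ be $1$-Lipschitz, with $\varphi_j(0)=0$ and $|\varphi_j(z_j)|\leq1$ for $z\in K$. Then
\[
\E\sup_{z\in K}\Big|\sum_j\sigma_j\varphi_j(z_j)\Big|\leq c\sum_{l\geq0}2^{-l}G(2^l\sqrt N).
\]
\end{lemma}

\begin{proof}
Let $\mathcal N(a)$ be the least number of balls of radius $a$, centered in $K$, which cover $K$. If $z,z'\in K$ then $(z-z')/2\in K$. Hence the part of $K$ within distance $2a$ of a point of $K$ has Gaussian average at most $2G(a)$. Sudakov's inequality, applied to a maximal $a$-separated subset of this part, gives
\[
\ln\mathcal N(a)\leq\ln\mathcal N(2a)+c\,(G(a)/a)^2 .
\]
As $\mathcal N(a)=1$ for large $a$, iteration yields
\[
\sqrt{N\ln\mathcal N(\sqrt N)}\leq c\sum_{l\geq0}2^{-l}G(2^l\sqrt N).
\]
Take a minimal cover of radius $\sqrt N$, and let $F_m$ be the supremum of $\sum_j\sigma_j\varphi_j(z_j)$ over the part of $K$ in the $m$-th ball. By contraction $\E F_m\leq cG(\sqrt N)$. Each $F_m$ has differences bounded by $2$, so
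\[
\E\max_mF_m\leq cG(\sqrt N)+\sqrt{2N\ln\mathcal N(\sqrt N)}.
\]
Since $0\in K$ and $\varphi_j(0)=0$, the absolute value costs at most a factor $2$.
\end{proof}

\section{Sums of random operators}

In this section $H$ is finite dimensional, and no estimate depends on its dimension. The three theorems modify a sum of independent rank-one operators, one term at a time, so that it stays below a deterministic barrier. The difference $S_j$ between the barrier and the sum is kept positive by the observation that
\[
M\succ0,\quad\langle M^{-1}\xi,\xi\rangle\leq1/2\quad\Longrightarrow\quad M-Q_\xi\succeq M/2 .
\]
We write $\E_{j-1}$ for expectation conditional on the first $j-1$ terms.

For $S\succ0$ and $\Sigma\succeq0$ let
\begin{equation}\label{phi}
\phi_\Sigma(S)=\ln\frac{\det(S+\Sigma)}{\det S}=\int_0^1\tr\big(\Sigma(S+u\Sigma)^{-1}\big)\,du .
\end{equation}
Inversion is operator convex and operator decreasing, so $\phi_\Sigma$ is convex and decreasing in $S$. Also $0\leq\phi_\Sigma(aI)\leq\tr\Sigma/a$.

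\begin{lemma}\label{step}
Let $S\succ0$, $\Gamma\succeq0$ and $M=S+2\Gamma$. Let $\xi$ be a random vector with $\E Q_\xi\preceq\Gamma$ and $\langle M^{-1}\xi,\xi\rangle\leq1/2$. Then for every $\Sigma\succeq0$
\[
\E\exp\phi_\Sigma(M-Q_\xi)\leq\exp\phi_\Sigma(S).
\]
\end{lemma}

\begin{proof}
Put $D=M^{-1}-(M+\Sigma)^{-1}\succeq0$. The formula for the determinant of a rank-one update gives
\[
e^{\phi_\Sigma(M-Q_\xi)}=e^{\phi_\Sigma(M)}\Big(1+\frac{\langle D\xi,\xi\rangle}{1-\langle M^{-1}\xi,\xi\rangle}\Big)\leq e^{\phi_\Sigma(M)}\big(1+2\langle D\xi,\xi\rangle\big).
\]
The expectation is therefore at most $\exp(\phi_\Sigma(M)+2\tr D\Gamma)$. The gradient of $\phi_\Sigma$ at $M$ is $-D$, so convexity gives $\phi_\Sigma(M)+2\tr D\Gamma\leq\phi_\Sigma(S)$.
\end{proof}

The hypotheses of the lemma do not involve $\Sigma$. One construction therefore yields a supermartingale for every $\Sigma$, and we can choose $\Sigma$ to examine a single task.

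\begin{theorem}\label{gauss}
Let $A_t:\R^n\to H$ be linear, $\Gamma_t=A_tA_t^*$ and $\tr\Gamma_t\leq r$ for $1\leq t\leq T$, where $r>0$. Let $\gamma_1,\dots,\gamma_T$ be independent standard Gaussian vectors in $\R^n$. There are random vectors $\zeta_t\in\R^n$ such that, surely,
\[
\sum_tQ_{A_t(\gamma_t-\zeta_t)}\preceq4rI+2\sum_t\Gamma_t,
\]
and $\Pr\{\|\zeta_t\|^2>x\}\leq e^{-x/4}$ for all $t$ and all $x>0$.
\end{theorem}

\begin{proof}
Let $S_0=4rI$. Given $S_{t-1}\succ0$, put $M_t=S_{t-1}+2\Gamma_t$ and $D_t=A_t^*M_t^{-1}A_t$. Let $y_t$ be the point nearest to $\gamma_t$ in the convex set $\{y:\langle D_ty,y\rangle\leq1/2\}$, and set
\[
\zeta_t=\gamma_t-y_t,\qquad S_t=M_t-Q_{A_ty_t}\succ0 .
\]
The first assertion follows from $S_T\succ0$.

Condition on $\gamma_1,\dots,\gamma_{t-1}$ and use coordinates in which $D_t$ is diagonal, with entries $d_i$. The nearest point map commutes with sign changes of the coordinates and does not increase the modulus of any coordinate. Thus $\E_{t-1}Q_{y_t}$ is diagonal with entries at most $1$, and $\E_{t-1}Q_{A_ty_t}\preceq\Gamma_t$. By Lemma \ref{step}, $\exp\phi_\Sigma(S_t)$ is a supermartingale for every fixed $\Sigma\succeq0$. Now fix $t$ and $u>0$ and take $\Sigma=u\Gamma_t$. Then
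\[
\E\det(I+uD_t)=\E e^{\phi_\Sigma(M_t)}\leq\E e^{\phi_\Sigma(S_{t-1})}\leq e^{\phi_\Sigma(4rI)}\leq e^{u/4}.
\]
Consider
\[
V=\min_y\big(\|\gamma_t-y\|^2+u\langle D_ty,y\rangle\big)=\sum_i\frac{ud_i}{1+ud_i}\,\gamma_{t,i}^2 .
\]
If $V\leq u/2$, the minimizing $y$ has $\langle D_ty,y\rangle\leq1/2$ and $\|\gamma_t-y\|^2\leq u/2$, so that $\|\zeta_t\|^2\leq u/2$. Moreover $\E_{t-1}e^{V/2}=\det(I+uD_t)^{1/2}$. The inequalities of Markov and Jensen give
\[
\Pr\{\|\zeta_t\|^2>u/2\}\leq e^{-u/4}\,\E e^{V/2}\leq e^{-u/8}.
\]
Substitute $u=2x$.
\end{proof}

The second theorem discards terms instead of moving them. It controls the number discarded from any given group, which is what the reweighted estimator requires.

\begin{theorem}\label{trim}
Let $\xi_1,\dots,\xi_m$ be independent with finite $\Gamma_j=\E Q_{\xi_j}$, and let $a>0$. There is a set $J\subseteq\{1,\dots,m\}$, determined by the $\xi_j$, such that $\sum_{j\notin J}Q_{\xi_j}\preceq aI+4\sum_j\Gamma_j$ and, for every fixed set $\mathcal I$ of indices,
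\[
\E\,2^{|J\cap\mathcal I|}\leq\exp\Big(\frac2a\sum_{j\in\mathcal I}\tr\Gamma_j\Big).
\]
\end{theorem}

\begin{proof}
Let $S_0=aI$, $S_j'=S_{j-1}+2\Gamma_j$ and $M_j=S_j'+2\Gamma_j$. If $\langle M_j^{-1}\xi_j,\xi_j\rangle>1/2$, put $j$ in $J$ and let $S_j=M_j$. Otherwise let $S_j=M_j-Q_{\xi_j}$. The first assertion follows from $S_m\succ0$.

Let $\Sigma_j=2\sum_{l\in\mathcal I,\,l>j}\Gamma_l$. We claim that
\[
F_j=2^{|J\cap\mathcal I\cap\{1,\dots,j\}|}\exp\phi_{\Sigma_j}(S_j)
\]
is a supermartingale. Lemma \ref{step}, applied to $\xi_j1_{\{j\notin J\}}$, gives $\E_{j-1}e^{\phi_{\Sigma_j}(S_j)}\leq e^{\phi_{\Sigma_j}(S_j')}$. For $j\notin\mathcal I$ the claim follows by monotonicity. For $j\in\mathcal I$, Markov's inequality and (\ref{phi}) give
\[
\E_{j-1}1_{\{j\in J\}}\leq2\tr(\Gamma_jM_j^{-1})\leq\phi_{2\Gamma_j}(S_{j-1}).
\]
Since $S_j\succeq S_j'$ when $j\in J$, we obtain
\begin{align*}
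\E_{j-1}\big[(1+1_{\{j\in J\}})e^{\phi_{\Sigma_j}(S_j)}\big]
&\leq e^{\phi_{\Sigma_j}(S_j')}\big(1+\phi_{2\Gamma_j}(S_{j-1})\big)\\
&\leq e^{\phi_{\Sigma_j}(S_j')+\phi_{2\Gamma_j}(S_{j-1})}=e^{\phi_{\Sigma_{j-1}}(S_{j-1})}.
\end{align*}
This proves the claim. Hence $\E2^{|J\cap\mathcal I|}=\E F_m\leq F_0\leq e^{\tr\Sigma_0/a}$.
\end{proof}

Under an exponential moment condition, a higher barrier makes the number of discarded terms exponentially small.

\begin{theorem}\label{remove}
Let $\xi_1,\dots,\xi_m$ be independent, let $r>0$, and suppose that $\Gamma_j=\E[e^{\|\xi_j\|^2/r}Q_{\xi_j}]$ is finite. Put $\Gamma=\sum_j\Gamma_j$. For every integer $p\geq2$ there is a set $J$, determined by the $\xi_j$, with
\[
\sum_{j\notin J}Q_{\xi_j}\preceq2epr\,I+4\Gamma,\qquad\E|J|\leq5e^{-p}\,\frac{\tr\Gamma}{r}.
\]
\end{theorem}

\begin{proof}
By scaling assume $2epr=1$. Let $S_0=I$, $M_j=S_{j-1}+4\Gamma_j$ and $q_j=\langle M_j^{-1}\xi_j,\xi_j\rangle$. Put $j$ in $J$, and let $S_j=M_j$, if
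\begin{equation}\label{rule}
\|\xi_j\|^2>pr\quad\text{or}\quad q_j>e\max\{\|\xi_j\|^2,r\}.
\end{equation}
Otherwise $q_j\leq1/2$, and we let $S_j=M_j-Q_{\xi_j}$. Then $S_j\succeq2^{-j}I$, which gives the first assertion and the integrability of all terms below.

Let $j\notin J$ and $y=M_j^{-1/2}\xi_j$, so that $S_j^{-1}=M_j^{-1/2}(I-Q_y)^{-1}M_j^{-1/2}$. By the mean value theorem
\[
(I-Q_y)^{1-p}\preceq I+(p-1)(1-q_j)^{-p}Q_y ,
\]
and $(1-q_j)^{-p}\leq e^{2pq_j}\leq e^{1+\|\xi_j\|^2/r}$. The Lieb--Thirring inequality now yields
\[
\tr S_j^{1-p}\leq\tr M_j^{1-p}+e(p-1)\,e^{\|\xi_j\|^2/r}\langle M_j^{-p}\xi_j,\xi_j\rangle .
\]
This is trivially true for $j\in J$ as well. Put $a_j=\tr(M_j^{-p}\Gamma_j)$. Convexity of $S\mapsto\tr S^{1-p}$ gives $\tr M_j^{1-p}\leq\tr S_{j-1}^{1-p}-4(p-1)a_j$. As $4-e>1$,
\[
\E_{j-1}\tr S_j^{1-p}\leq\tr S_{j-1}^{1-p}-(p-1)a_j .
\]
On the other hand, convexity and $S_m\preceq I+4\Gamma$ give $\tr S_m^{1-p}\geq\tr I-4(p-1)\tr\Gamma$. Summing over $j$, we conclude that $\sum_j\E a_j\leq4\tr\Gamma$.

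The first event in (\ref{rule}) has probability at most $e^{-p}\tr\Gamma_j/r$. On the second, Jensen's inequality gives
\[
\langle M_j^{-p}\xi_j,\xi_j\rangle\geq q_j\big(q_j/\|\xi_j\|^2\big)^{p-1}>e^pr ,
\]
so its probability is at most $e^{-p}\E a_j/r$. Summation over $j$ completes the proof.
\end{proof}

We will use Theorem \ref{gauss} in the following form.

\begin{lemma}\label{tradeoff}
In the setting of Theorem \ref{gauss} suppose that $\|\sum_t\Gamma_t\|_\infty\leq s$. For every integer $p\geq1$ there are random vectors $\zeta_t'$ with
\[
\Big\|\sum_tQ_{A_t(\gamma_t-\zeta_t')}\Big\|_\infty\leq c\,(s+r+p\min\{s,r\}),\qquad\E\sum_t\|\zeta_t'\|^2\leq8Te^{-p}.
\]
\end{lemma}

\begin{proof}
The vectors $\zeta_t$ of Theorem \ref{gauss} satisfy $\E\|\zeta_t\|^4\leq32$. We will find a random set $J$ with
\begin{equation}\label{needJ}
\E|J|\leq2Te^{-2p},\qquad\Big\|\sum_{t\notin J}Q_{A_t\gamma_t}\Big\|_\infty\leq c\,(s+r+p\min\{s,r\}).
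\end{equation}
Then $\zeta_t'=\zeta_t1_{\{t\in J\}}$ has the first property by Theorem \ref{gauss}, and the second by the Cauchy--Schwarz inequality.

If $s\leq r$, take $J=\{t:\|\zeta_t\|^2>8p\}$. For $t\notin J$ we have $Q_{A_t\gamma_t}\preceq2Q_{A_t(\gamma_t-\zeta_t)}+16p\,\Gamma_t$, and (\ref{needJ}) follows from Theorem \ref{gauss}.

If $s>r$, apply Theorem \ref{remove} to $\xi_t=A_t\gamma_t$ with parameters $6r$ and $2p$. The matrix $D=A_t^*A_t/(3r)$ has trace at most $1/3$, so
\[
\E\big[e^{\|\xi_t\|^2/(6r)}Q_{\gamma_t}\big]=\det(I-D)^{-1/2}(I-D)^{-1}\preceq(3/2)^{3/2}I\preceq2I .
\]
Thus $\E[e^{\|\xi_t\|^2/(6r)}Q_{\xi_t}]\preceq2A_tA_t^*$, and (\ref{needJ}) follows again.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{upper}

We begin with a normalization. Let $h=\min\{1,b\sqrt T\}$. Replace $W$ by $LW/h$ and $\ell(u,y)$ by $\ell(hu/L,y)/h$. This divides $b$ and all risks by $h$, and it leaves $\Lambda$, $\rho$ and the definitions of the estimators unchanged. The new $\eps$ and $\eps_0$, multiplied by $h$, are at most the old ones. We may therefore assume that $L=1$, that $\W=\{\|W\|_1\leq\rho\}$ with $\rho=b\sqrt T\geq1$, and that
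\[
f_W(Z_j)=\ell(\langle w_t,X_j\rangle,Y_j)-\ell(0,Y_j)\quad\text{satisfies}\quad|f_W(Z_j)|\leq\min\{1,|\langle w_t,X_j\rangle|\}
\]
for $W\in\W$. Boundedness of the loss is used only in this form.

Put $p=\lceil2\Lambda\rceil\leq3\Lambda$, so that $k=8p$. We have $e^p\geq T/b^2$ if $b\geq1$, and $e^p\geq T^2\geq T/b^2$ otherwise. Hence
\begin{equation}\label{p}
Te^{-p}\leq\min\{b^2,T\}\leq\rho .
\end{equation}
The function $\eps$ is nondecreasing and subadditive, and
\begin{equation}\label{units}
N\eps(s/N)=\rho\sqrt{\min\{s,N/b\}}+\rho\sqrt{n+\Lambda\min\{s,n\}}.
\end{equation}
The main estimate concerns a fixed sample.

\begin{lemma}\label{rad}
Let $\mathcal I$ be a set of indices, and let $(Z_j)_{j\in\mathcal I}$ be fixed examples with $\|\sum_{j\in\mathcal I}Q_{X_j}\|_\infty\leq s$. Then
\[
\E_\sigma\sup_{W\in\W}\Big|\sum_{j\in\mathcal I}\sigma_jf_W(Z_j)\Big|\leq cN\eps(s/N).
\]
\end{lemma}

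\begin{proof}
Set $X_j=0$ for $j\notin\mathcal I$ and work in the span of the inputs. Let $F_t:\R^n\to H$ have columns $X_1^t,\dots,X_n^t$. We apply Lemma \ref{contraction} to
\[
K=\{(F_t^*w_t)_{t\leq T}:W\in\W\}\subset(\R^n)^T .
\]
Fix $l\geq0$ and put $s_l=2^lN/b$. Let $V_l$ be the span of the eigenvectors of $\sum_tF_tF_t^*$ with eigenvalue larger than $s_l$. This operator has trace at most $N$, so $\dim V_l\leq2^{-l}b$. If $s\leq N/b$ then $V_l=\{0\}$. In either case
\begin{equation}\label{dim}
NT\dim V_l\leq2^{-l}\rho^2\min\{s,N/b\}.
\end{equation}
Let $P_t$ be the orthogonal projection of $\R^n$ onto $F_t^*V_l$, and let $A_t=F_t(I-P_t)$. Then $A_t^*$ vanishes on $V_l$ and $A_tA_t^*\preceq F_tF_t^*$. Consequently
\[
\tr A_tA_t^*\leq n,\qquad\Big\|\sum_tA_tA_t^*\Big\|_\infty\leq\min\{s,s_l\}\leq2^l\min\{s,N/b\}.
\]
Take $\zeta_t'$ from Lemma \ref{tradeoff}, with parameters $n$, $\min\{s,s_l\}$ and $p+l$. For $z_t=F_t^*w_t$ we have the identity
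\[
\langle\gamma_t,z_t\rangle=\langle P_t\gamma_t,z_t\rangle+\langle(I-P_t)\zeta_t',z_t\rangle+\langle A_t(\gamma_t-\zeta_t'),w_t\rangle .
\]
Sum over $t$. Bound the first two sums by the Cauchy--Schwarz inequality, and the third by the duality $\sum_t\langle v_t,w_t\rangle\leq\|W\|_1\|\sum_tQ_{v_t}\|_\infty^{1/2}$. This gives
\begin{align*}
2^{-l}G(2^l\sqrt N)\leq{}&\sqrt{NT\dim V_l}+\sqrt{8NTe^{-p-l}}\\
&+c\,2^{-l}\rho\sqrt{2^l\min\{s,N/b\}+n+(p+l)\min\{s,n\}}.
\end{align*}
By (\ref{p}), $NTe^{-p}\leq\rho^2n$. Together with (\ref{dim}) and (\ref{units}), this shows that the right side is at most $c\,2^{-l/2}N\eps(s/N)$. Sum over $l$.
\end{proof}

For $\eta\in[0,1]^N$ define
\[
\Psi(\eta)=\sup_{W\in\W}\Big|\sum_j\eta_jf_W(Z_j)-\sum_j\E f_W(Z_j)\Big|,\qquad U=\min_\eta\big(\Psi(\eta)+2\pen(\eta)\big).
\]
Let $\Psi_1$ be the value of $\Psi$ when all weights are $1$. The usual comparison with $W^*$ gives
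\begin{equation}\label{basic}
\Ex(\hat W)\leq2\Psi_1/N,\qquad\Ex(W')\leq2\Psi(\hat\eta)/N .
\end{equation}
When bounding $\E\Psi_1$ and $\E U$ we may assume that $H$ is finite dimensional. Indeed, replace each $X_j$ by $\Pi X_j$, where $\Pi$ is an orthogonal projection of finite rank. This does not increase $\|C\|_\infty$. Uniformly in $\eta$, it changes $\Psi$ and $\pen$ by at most a fixed multiple of $\sum_j(\|X_j-\Pi X_j\|+\E\|X_j-\Pi X_j\|)$, whose mean tends to zero as $\Pi$ increases to $I$.

In parts (i) and (iii) we write $\lambda=\|C\|_\infty$.

\medskip\noindent\textbf{Part (ii).} Let $\mathcal R=\E_\sigma\sup_W|\sum_j\sigma_jf_W(Z_j)|$. By symmetrization $\E\Psi_1\leq2\E\mathcal R$. Both $\Psi_1$ and $\mathcal R$ have differences bounded by $2$, so $\Psi_1\leq2\mathcal R+cN\Delta$ with probability at least $1-\delta$. Now use (\ref{basic}) and Lemma \ref{rad} with $s=N\|\hat C\|_\infty$.

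\medskip\noindent\textbf{Part (i).} Apply Theorem \ref{remove} to the inputs, with $r=1$ and with $p+\lceil\ln n\rceil$ in place of $p$. Here $\Gamma\preceq eNC$, so $\E|J|\leq5eTe^{-p}\leq5e\rho\leq cN\eps(0)$. The examples in $J$ contribute at most $|J|$ to $\mathcal R$. Lemma \ref{rad} applies to the others with $s=c(N\lambda+\Lambda+\ln n)$. Therefore
\[
\E\Psi_1\leq cN\eps\big(\lambda+(\Lambda+\ln n)/N\big).
\]
The term $\ln n$ can be dropped. This is clear if $\ln n\leq\Lambda$. Otherwise (\ref{units}) gives
\[
N\eps\big((\ln n)/N\big)\leq\rho\sqrt{\ln n}+\rho\sqrt{n+\ln^2n}\leq3N\eps(0),
\]
and we use subadditivity. Thus
\begin{equation}\label{Psi}
\E\Psi_1\leq cN\eps(\lambda+\Lambda/N).
\end{equation}
Part (i) follows from (\ref{basic}) and bounded differences.

\medskip\noindent\textbf{Part (iii).} Let $\theta=c_0b\sqrt{\Lambda/N}$. By (\ref{Psi}) we can fix the universal constant $c_0$ so that
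\begin{equation}\label{c0}
2\E\Psi_1/N\leq\theta\quad\text{whenever }\lambda T\leq1 .
\end{equation}
By construction $\hat R(\tilde W)\leq\hat R(\hat W)+\theta$, so $\Ex(\tilde W)\leq2\Psi_1/N+\theta$. If $\lambda T\geq1$, then $\theta+\eps(\Lambda/N)\leq c\,\eps(\lambda)$ by (\ref{gap}), and the assertion follows as in part (i). From now on let $\lambda T<1$.

We first show that $\hat\eta$ is nearly as good as any other choice of weights. Let $\eta,\eta'\in[0,1]^N$. Write $1-\eta_j'=a_j+a_j'$ with nonnegative terms, such that the $a_j$ sum to at most $k$ within each task and $\sum_ja_j'=\ex(\eta')$. Lemma \ref{CS}, applied to the fixed vectors $\eta_jX_j$, gives
\[
\sum_j\eta_j(1-\eta_j')|f_W(Z_j)|\leq\rho\sqrt k\,\Big\|\sum_j\eta_j^2Q_{X_j}\Big\|_\infty^{1/2}+\ex(\eta').
\]
Add the same inequality with $\eta$ and $\eta'$ interchanged. Since $\eta_j-\eta_j'=\eta_j(1-\eta_j')-\eta_j'(1-\eta_j)$, we get $|\Psi(\eta)-\Psi(\eta')|\leq\pen(\eta)+\pen(\eta')$. As $\hat\eta$ minimizes $\pen$, it follows that
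\begin{equation}\label{oracle}
\Psi(\hat\eta)\leq U .
\end{equation}

Next we bound $\E U$. Draw two independent multisamples $(Z_j^+)$ and $(Z_j^-)$, and apply Theorem \ref{trim} to their $2N$ inputs with $a=n/p$. Let $J$ be the set of those $j$ for which $X_j^+$ or $X_j^-$ is discarded, and let $\eta_j=1_{\{j\notin J\}}$. Then
\[
\sum_{j\notin J}\big(Q_{X_j^+}+Q_{X_j^-}\big)\preceq sI,\qquad s=n/p+8N\lambda .
\]
The number $k_t$ of elements of $J$ in task $t$ satisfies $\E2^{k_t}\leq e^{4p}$. Using $x_+\leq2^x$, $2^8>e^5$ and (\ref{p}), we find
\[
\E\ex(\eta)\leq T2^{-8p}e^{4p}\leq Te^{-p}\leq\rho .
\]
Now draw independent signs and put $Z_j=Z_j^{\sigma_j}$, $Z_j'=Z_j^{-\sigma_j}$. Then $\mathbf Z=(Z_j)$ and $(Z_j')$ are independent multisamples, and we regard $\mathbf Z$ as the observed one. The weights $\bar\eta=\E[\eta\mid\mathbf Z]$ depend only on $\mathbf Z$. By convexity
\[
\E\pen(\bar\eta)\leq\E\pen(\eta)\leq\rho\sqrt{ks}+\rho .
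\]
For each $W$ the expression inside the absolute value in $\Psi(\bar\eta)$ equals
\[
\E\Big[\sum_{j\notin J}\sigma_j\big(f_W(Z_j^+)-f_W(Z_j^-)\big)\Bigm|\mathbf Z\Big]-\E\Big[\sum_{j\in J}f_W(Z_j')\Bigm|\mathbf Z\Big].
\]
The set $J$ does not depend on the signs. By Jensen's inequality and two applications of Lemma \ref{rad}, the supremum over $W$ of the modulus of the first term has mean at most $cN\eps(s/N)$.

For the second term, split $J$ into a set with at most $k$ elements in each task and a remainder of size $\ex(\eta)$. Apply Lemma \ref{CS} to the first set, conditionally on $\mathbf Z$, and note that $\E[\sum_jQ_{X_j'}\mid\mathbf Z]=NC$. Uniformly in $W$, the modulus of the second term is then at most $\rho\sqrt{kN\lambda}+\E[\ex(\eta)\mid\mathbf Z]$. Collecting these estimates, and using (\ref{units}) and $N\lambda<n$, we arrive at
\begin{equation}\label{U}
\E U\leq c\rho\sqrt{n+pN\lambda}\leq cN\eps(\lambda).
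\end{equation}

It remains to account for the choice between $W'$ and $\hat W$. If $W'$ is rejected, then
\[
\theta<\hat R(W')-\hat R(\hat W)\leq R(W')-R(\hat W)+2\Psi_1/N .
\]
Whichever is chosen, (\ref{basic}), (\ref{c0}) and (\ref{oracle}) therefore give
\begin{equation}\label{final}
N\Ex(\tilde W)\leq2U+2(\Psi_1-\E\Psi_1)_+ .
\end{equation}
If one example is replaced and its weight is set to zero, then $\Psi$ and $\pen$ each increase by at most $1$. So $U$ has differences bounded by $3$, and (\ref{U}) and (\ref{final}) give the bound in probability.

For the bound in expectation, let $W$ attain the supremum in $\Psi_1$; such a $W$ exists by weak compactness. Replacing an example of task $t$ lowers $\Psi_1$ by at most $2\|w_t\|$, and $\sum_t\|w_t\|^2\leq\rho^2$. The Efron--Stein inequality gives $\operatorname{Var}\Psi_1\leq4n\rho^2$. Hence $\E(\Psi_1-\E\Psi_1)_+\leq2N\eps(0)$, and we take expectations in (\ref{final}).

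\medskip\noindent\textbf{Part (iv).} If $b\lambda>1$, then $b>1$ and $\eps(\lambda)\leq2\eps_0(\lambda)$ by Remark \ref{free}, so $\tilde W$ will do. Otherwise $N\eps_0(\lambda)=\rho(\sqrt{N\lambda}+\sqrt n)$, and we proceed as follows.

Let $\mathcal U$ be a $1/2$-net of the unit sphere of $\R^T$ with $|\mathcal U|\leq5^T$. The unit ball lies in twice the convex hull of $\mathcal U$. So every $W\in\W$ can be written as a finite sum $w_t=2\rho\sum_l\alpha_lu_{l,t}v_l$ with $u_l\in\mathcal U$, $\|v_l\|\leq1$ and convex coefficients $\alpha_l$. Let $\psi$ be the projection of $\R$ onto $[-\tau,\tau]$, where $\tau=\sqrt{n\lambda/T}$. To each such representation associate the predictors
\[
g_t(x)=2\rho\sum_l\alpha_l\,\psi\big(u_{l,t}\langle v_l,x\rangle\big).
\]
The estimator minimizes the empirical risk of $g$, to within $\eps_0(\lambda)$, over all representations of members of $\W$. It returns the corresponding $W$.

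For $u\in\mathcal U$ and $\|v\|\leq1$ we have $\sum_j\E(u_t\langle v,X_j\rangle)^2\leq n\lambda$. Since $|x-\psi(x)|\leq x^2/\tau$, it follows that $N|R(g)-R(W)|\leq2\rho\sqrt{N\lambda}$. By symmetrization, contraction and convexity it now suffices to show that
\[
\E\max_{u\in\mathcal U}F_u\leq c(\sqrt n+\sqrt{N\lambda}),\quad\text{where}\quad F_u=\sup_{\|v\|\leq1}\sum_j\sigma_j\psi(u_t\langle v,X_j\rangle).
\]
Contraction gives $\E F_u\leq\E\|\sum_j\sigma_ju_tX_j\|\leq\sqrt n$. The summands in $F_u$ are independent, centered and bounded by $\tau$, and their variances sum to at most $n\lambda$. Under these conditions Talagrand's inequality, in the form of \cite{KR}, gives
\[
\Pr\{F_u>c(\E F_u+\sqrt{n\lambda x}+\tau x)\}\leq e^{-x}\qquad(x>0).
\]
A union bound over $\mathcal U$ and integration prove the claim, because $\tau T=\sqrt{N\lambda}$. This completes the proof of Theorem \ref{main}.

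\section{Proof of Theorem \ref{lower}}

By scaling we take $L=1$ and $B=b$. The loss is then a metric on $\R$. Let $e_1,e_2,\dots$ be orthonormal in $H$. Given the input distributions, a \emph{cell} is a set of pairs $(t,x)$. Its \emph{mass} is the expected number of indices $(t,i)$ for which $(t,X_i^t)$ lies in it.

\begin{lemma}\label{cells}
Suppose there are $gK$ disjoint cells of mass $\nu>0$, divided into $g$ groups of $K\geq2$ cells, and let $0<h\leq1$. Suppose that for every choice of one active cell in each group, some $W\in\W$ almost surely predicts $h$ on the active cells and $0$ elsewhere. Then for every algorithm there are label distributions under which its expected excess risk is at least
\[
c\,\frac{g\nu h}{N}\min\Big\{1,\sqrt{\frac{\ln K}{\nu}}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\beta=\min\{1/2,\sqrt{\ln K/(11\nu)}\}$. Choose the active cells uniformly and independently. Let $y^*=h$ on active cells and $y^*=0$ elsewhere. Outside the cells put $Y=0$. Inside them let $Y\in\{0,h\}$ equal $y^*$ with probability $(1+\beta)/2$. By the triangle inequality, predicting $u$ instead of $y^*$ raises the conditional risk by at least $\beta\ell(u,y^*)$. By assumption $R(W^*)$ is at most the risk of $y^*$.

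Fix a group and condition on the active cells of the other groups. Let $d_a$ be the average of $\ell(\cdot,h)$ over the algorithm's predictions on cell $a$, with respect to the input distributions. Let $\hat a$ minimize $d_a$ in the group. If the active cell is $a\neq\hat a$, then the group contributes at least
\[
\frac{\beta\nu}N\big(d_a+h-d_{\hat a}\big)\geq\frac{\beta\nu h}N
\]
to the excess risk over $y^*$.

Let $P_a$ be the law of the sample when $a$ is active, and $P_0$ the law when no cell of the group is active. By independence of the examples
\[
\int\Big(\frac{dP_a}{dP_0}\Big)^2dP_0\leq\exp\Big(\frac{4\beta^2\nu}{1-\beta^2}\Big)\leq\sqrt K .
\]
Two applications of the Cauchy--Schwarz inequality give
\[
\frac1K\sum_aP_a\{\hat a=a\}\leq K^{-3/4}\sum_aP_0\{\hat a=a\}^{1/2}\leq K^{-1/4}\leq2^{-1/4}.
\]
Summing over the groups proves the bound on average over the active cells, and hence for some choice of them.
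\end{proof}

\noindent\textbf{Parts (i) and (ii).} We apply the lemma three times.

\emph{Unrelated tasks in few dimensions.} Put $x=\min\{b^2\lambda,b\}$, $d=2\lceil x\rceil$ and $a=\min\{1,\sqrt{\lambda d}\}$. In every task let $X$ be uniform on $ae_1,\dots,ae_d$, so that $\|C\|_\infty\leq\lambda$. The cells are the single pairs $(t,ae_j)$, with $K=2$, $g=Td/2$ and $\nu=n/d$. The required maps have rank at most $d$ and entries at most $h/a$, hence trace norm at most $d\sqrt Th/a$. We can therefore take
\[
h=\min\{1,ab/d\}=\min\{1,\ b/d,\ b\sqrt{\lambda/d}\}.
\]
If $x\leq1$, then $d=2$ and $h\geq\sqrt x/2$. If $x>1$, then $x\leq d\leq4x$ and $h\geq1/4$. In both cases Lemma \ref{cells} gives the lower bound
\begin{equation}\label{l1}
c\min\{1,\sqrt{x/n}\}.
\end{equation}

\emph{Identical tasks in many dimensions.} Put $d=2\lceil\max\{b^2,1/\lambda\}\rceil$, and in every task let $X$ be uniform on $e_1,\dots,e_d$. The cells are the sets $\{1,\dots,T\}\times\{e_j\}$, with $K=2$, $g=d/2$ and $\nu=N/d$. The required maps have rank one and trace norm at most $h\sqrt{Td}$, so we take $h=b/\sqrt d\leq1$. Since $d\leq4\max\{b^2,1/\lambda\}$, the lower bound is
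\begin{equation}\label{l2}
c\min\{1,\ b\sqrt\lambda,\ b/\sqrt N\}.
\end{equation}
The larger of (\ref{l1}) and (\ref{l2}) proves part (ii). It also proves part (i) if $\Lambda$ is bounded by a universal constant, so we may assume that $\Lambda$ is large.

\emph{A few active blocks of tasks.} Put
\[
a=\min\{1,\sqrt{\lambda T}\},\quad m=\big\lfloor\max\{1,\min\{\lambda T,\Lambda\}\}\big\rfloor,\quad g=\lceil b\sqrt T\rceil,\quad K=\Big\lfloor\frac T{gm}\Big\rfloor .
\]
We have $T/g\geq\frac12\sqrt{T/\max\{1,b^2\}}=\frac12\sqrt{e^\Lambda-e}$ and $m\leq\Lambda$. So $K\geq e^{\Lambda/4}\geq2$ for large $\Lambda$. Form $gK$ disjoint blocks of $m$ tasks. The tasks of block $j$ have the constant input $ae_j$, and any remaining tasks have input $0$. Then $\|C\|_\infty=ma^2/T\leq\lambda$.

Each block is a cell of mass $\nu=nm$. The required maps have trace norm $g\sqrt mh/a$, so we take $h=ab\sqrt T/(g\sqrt m)\leq1$. Since $m\geq\frac12\min\{\lambda T/a^2,\Lambda\}$, Lemma \ref{cells} gives the lower bound
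\begin{equation}\label{l3}
c\,\frac{ab}{\sqrt T}\min\Big\{\sqrt m,\sqrt{\frac\Lambda n}\Big\}\geq c\min\Big\{b\sqrt\lambda,\ b\sqrt{\frac{\Lambda\min\{1,\lambda T\}}N}\Big\}.
\end{equation}
The largest of (\ref{l1}), (\ref{l2}) and (\ref{l3}) proves part (i).

\medskip\noindent\textbf{Part (iii).} For an integer $m\geq2$ let $n=m^3$ and $\sqrt T=8m^{2(m^2+1)}$. All labels equal $1$. For $t\leq T/2$ the input is $e_t/m$. For $t>T/2$ it is $e_t$ with probability $m^{-2}$ and $0$ otherwise. Then $\|C\|_\infty=1/(m^2T)$. Both $R$ and $\hat R$ depend only on the numbers $\alpha_t=\langle w_t,e_t\rangle$, which range over the set $\sum_t|\alpha_t|\leq\sqrt T$.

Call a task $t>T/2$ \emph{misleading} if more than $m^2$ of its inputs are nonzero. These events are independent and have probability at least $m^{-2(m^2+1)}=8/\sqrt T$. By Chebyshev's inequality there are at least $\sqrt T$ misleading tasks with probability at least $1/2$.

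On this event every empirical risk minimizer has $\alpha_s=0$ for all $s\leq T/2$. Indeed, if $\alpha_s\neq0$, then some misleading task $t$ has $|\alpha_t|<1$. Move $\alpha_s$ towards $0$ by a small $u>0$, and replace $\alpha_t$ by $|\alpha_t|+u$. The average empirical loss of task $s$ rises by at most $u/m$ and that of task $t$ falls by more than $u/m$, which contradicts minimality.

It follows that $R(\hat W)\geq1-1/(m^2\sqrt T)$. Setting $\alpha_s=1$ on $\sqrt T$ tasks of the first half shows that $R(W^*)\leq1-1/(m\sqrt T)$. Since $\Lambda\leq cm^2\ln m$, we have
\[
\Ex(\hat W)\geq\frac1{2m\sqrt T},\qquad\eps(\|C\|_\infty)\leq c\sqrt{\frac{\ln m}{m^3T}} .
\]
The ratio is at least $c\sqrt{m/\ln m}=(\ln T)^{1/4-o(1)}$ as $m\to\infty$. This completes the proof of Theorem \ref{lower}.

\end{document}
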